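# Truthful pass marks for the listing item task under independent beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a listing item task, a crowdsourcing worker lists the answers to an open question and is graded by precision and recall. We ask whether a requester can pay for passing such a grade while motivating the worker to list exactly the items whose confidence exceeds a threshold λ. We consider risk-neutral workers with independent beliefs, and bounded rewards that depend on the numbers of correct, listed and gold answers. First, we show that on long lists the reward can depend on precision $P$ and recall $R$ only through the net recall $R(1-\lambda/P)$. Then, we determine the order of the window over which a pass mark $t<1-\lambda$ on the net recall must be blurred. With $g$ gold answers, the narrowest window has order $g^{1/2}$ items for every $t\ne1/2$, and order $g^{1/3}$ for $t=1/2$. Finally, we prove that item-by-item lotteries cannot attain the cube root when the error tolerance is small.

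**Keywords:** Crowdsourcing; Incentive mechanism; Listing item task; Pass mark

## 1. Introduction

Crowdsourcing requesters often pay by a simple rule: work that passes a quality test is rewarded, and other work is not. Such a rule also changes what the workers submit. A worker who expects to fail will gamble, and a worker who expects to pass will play safe.

Wang and Dang [1] introduced the *listing item task*, in which there are no candidate options and the number of correct answers is unknown. They graded the lists by the $F1$ score. They also proposed a reward with a parameter λ and proved it incentive-compatible when every nonzero confidence exceeds λ. However, their reward leaves two issues open:

1) The grade and the reward are different quantities. As the number of gold answers grows, the reward tends to the recall alone.

2) The parameter λ disappears in this limit, so it does not determine which uncertain items are worth listing. Their experiments also found that λ had little effect.

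This paper therefore asks: *which precision–recall tests can be rewarded when λ must be the worker's exact listing threshold, and how sharply can passing be separated from failing?* For risk-neutral workers with independent beliefs, and bounded rewards based on the three counts used in [1], the contributions are as follows:

- We identify the grades that can be paid on long lists. They must be functions of the net recall, and every nondecreasing function with values in $[0,1]$ is attained at its continuity points.
- We find the optimal order of the window around every pass mark below the perfect score. It is $g^{1/2}$, except at net recall one half, where it is $g^{1/3}$.
- We show that, for small error tolerance, the standard lottery technique for making a nonlinear reward truthful needs order $g^{1/2}$ even at the exceptional mark.

Section 2 gives the background. Section 3 states the impossibility theorem and describes two mechanisms, which are analyzed in Section 4. Section 5 makes comparisons, Section 6 discusses related work, and Section 7 concludes.

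## 2. Background

### 2.1. Incentive mechanism

A worker answers $N$ questions, of which $G\ge1$, chosen uniformly at random, are gold standard questions. Each question has infinitely many possible items. The worker believes that the items are correct independently, item $i$ with confidence $p_i$. Only finitely many confidences are nonzero. The worker submits a finite list and maximizes the expected reward.

On the gold standard questions, let $c$, $d$ and $m$ be the numbers of correct listed items, wrong listed items and missed correct items. We call $(c,d,m)$ the *state*, and write
$$w=c+d,\qquad g=c+m.$$
Thus $c,w,g$ are the counts $N_c,N_w,N_g$ of [1]. To the worker, $g$ is random. A *mechanism* is a function $f(c,d,m)$ with values in $[0,1]$. Throughout, $0<\lambda<1$.

**Definition 1. Incentive compatibility at λ.** A mechanism is *λ-IC* if, whenever no confidence equals λ, the list $\{i:p_i>\lambda\}$ is the unique maximizer of the expected reward.

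### 2.2. Coarse belief assumption

The coarse belief assumption [1,2] states that every confidence lies in $\{0\}\cup(\lambda,1]$. We do not make this assumption. When it holds, a λ-IC mechanism elicits all items of nonzero confidence, as required in [1].

## 3. Method description

### 3.1. Grades and pass marks

The precision is $P=c/w$ and the recall is $R=c/g$. We define the *net recall* by
$$\nu=\frac{c-\lambda w}{g}=R\Big(1-\frac{\lambda}{P}\Big).$$
A perfect list has $\nu=1-\lambda$.

For example, let $\lambda=0.3$ and $g=25$. A list with 15 correct items among 20 and a list with 24 correct items among 50 both have net recall $0.36$. The mechanism of [1] pays them about 60% and 95% of its budget.

We say that $f$ *has limit $y$ at* $(P,R)\in(0,1]^2$ if $f\to y$ along every sequence of states with $g\to\infty$, $c/w\to P$ and $c/g\to R$.

Given a pass mark $t<1-\lambda$, the *margin* of a state is
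$$X=c-\lambda w-tg.$$
For $g\ge1$, we have $X>0$ exactly when $\nu>t$. The *error* of $f$ at a state is $|f-\mathbf 1\{X>0\}|$. Put
$$\kappa=\begin{cases}1/2,&t\ne1/2,\\ 1/3,&t=1/2.\end{cases}$$
The second case can occur only when $\lambda<1/2$.

**Theorem 1.** *Let $f$ be λ-IC.*

*(a) If $f$ has limits at two points with the same net recall, these limits are equal.*

*(b) Let $t<1-\lambda$ and $0<\eta<1/2$. There is $\delta>0$ such that, for all sufficiently large $n$, some state with $n\le g\le2n$ and $|X|\ge\delta g^{\kappa}$ has error greater than η. Both δ and the required size of $n$ depend only on $\lambda,t,\eta$.*

The appendix contains the proof.

### 3.2. Incentive mechanisms

The first mechanism splits the items at random. One part estimates $g$, and the other estimates the cost of the mistakes.

**Algorithm 1.** Mechanism for a general grade.

*Input:* the state and a nondecreasing function $\Phi:(-\infty,1-\lambda]\to[0,1]$.

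1. Set $U=V=0$. Toss a fair coin for each item counted in the state. All random choices are independent.
2. On heads, add 1 to $U$ if the item is correct, whether listed or not.
3. On tails, add 1 to $V$ with probability λ if the item is listed and wrong, and with probability $1-\lambda$ if it is missed.
4. Return
$$f=\mathbb E\Big[(1-2^{-U})\,\Phi\Big(1-\lambda-\frac{V}{U+1}\Big)+2^{-U-V}\Big].\tag{1}$$

To see why one pass mark is special, take an item of confidence λ, and let $T$ be the indicator that it is correct. The item changes $X$ by $(1-t)T-\lambda$ if listed, and by $-tT$ if omitted. The two changes always have the same mean, but they have the same variance only when $t=1/2$. The second mechanism uses this coincidence.

**Algorithm 2.** Mechanism for $t=1/2$ and $\lambda<1/2$.

*Input:* the state and a large constant $A$.

1. For $j\ge0$, set $n_j=2^jA^6$, $\sigma_j=1/n_j$ and $\ell_j=An_j^{1/3}$.
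2. Define $E_{\sigma,\xi}(c,d,m)=z^cx^dy^m$, where
$$q=\frac{1-\lambda+\lambda e^{-i\xi}}{1-\lambda+\lambda e^{i\xi}},\qquad y=(1-\sigma)e^{-i\xi},$$
$$z=(1-\sigma)qe^{i\xi}+\sigma(1-\lambda),\qquad x=(1-\sigma)q+\sigma(1-\lambda).$$
3. Set
$$I_j(\sigma)=\frac1{2\pi\ell_j}\int_{-1}^1(1-|u|)^2E_{\sigma,u/\ell_j}\,du,\qquad K=I_0(\sigma_0)+\sum_{j\ge1}\big[I_j(\sigma_j)-I_j(\sigma_{j-1})\big].$$
4. Return
$$f(c,d,m)=\frac{2\lambda}{1+A^{-1/2}}\sum_{d'\ge d}K(c,d',m).\tag{2}$$

Neither mechanism needs a bound on the list length or on $g$.

## 4. Proof for the incentive mechanisms

The following results match Theorem 1.

**Theorem 2.** *Algorithm 1 is λ-IC. It has limit $\Phi(\nu)$ at every point whose net recall ν is a continuity point of Φ. If $\Phi(\nu)=\mathbf 1\{\nu>t\}$ with $t<1-\lambda$, then for every $\eta>0$ there is $C$ such that the error is at most η whenever $g\ge1$ and $|X|\ge Cg^{1/2}$.*

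**Theorem 3.** *Let $\lambda<1/2$, $t=1/2$ and $\eta>0$. There are $A$ and $C$ such that Algorithm 2 defines a λ-IC mechanism whose error is at most η whenever $g\ge1$ and $|X|\ge Cg^{1/3}$.*

### 4.1. Expected reward

We call a real or complex function *balanced* if, at every state,
$$\lambda f(c+1,d,m)+(1-\lambda)f(c,d+1,m)=\lambda f(c,d,m+1)+(1-\lambda)f(c,d,m).\tag{3}$$
Linear combinations, pointwise limits and forward shifts of balanced functions are balanced.

**Lemma 1.** *Every λ-IC mechanism is balanced. Every balanced mechanism that is strictly decreasing in $d$ is λ-IC.*

**Proof.** (1) *The case $N=G$.* Condition on the state $(c,d,m)$ produced by all items except one, which has confidence $p$. The gain from listing this item is
$$\Delta_p=p\,[f(c+1,d,m)-f(c,d,m+1)]-(1-p)\,[f(c,d,m)-f(c,d+1,m)].$$
Eq. (3) says that $\Delta_\lambda=0$. When it holds,
$$\Delta_p=\frac{p-\lambda}{\lambda}\,[f(c,d,m)-f(c,d+1,m)].$$
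If $f$ is also strictly decreasing in $d$, correcting any one listing decision strictly increases the expected reward. This proves the second assertion.

Now let $f$ be λ-IC and fix a state $(c,d,m)$. Take $c+d$ listed items with confidences in $(\lambda,1)$, $m$ omitted items with confidences in $(0,\lambda)$, and one further item of confidence $p$. The expectation of $\Delta_p$ over the first $c+d+m$ items is positive for $p>\lambda$ and negative for $p<\lambda$. Hence $\mathbb E\Delta_\lambda=0$.

This expectation is a polynomial in the $c+d+m$ confidences. It vanishes on an open box, so it vanishes identically. Substituting zeros and ones that produce the state $(c,d,m)$ gives Eq. (3).

(2) *The case $N>G$.* For the second assertion, condition on the choice of gold standard questions. Each item belongs to one of them with positive probability. For the first assertion, use beliefs and lists confined to one question. The expected reward is then $G/N$ times that in case (1), plus a constant. □

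### 4.2. Proof for Algorithm 1

**Proof of Theorem 2.** An item of confidence λ adds $(1,0)$ to $(U,V)$ with probability $\lambda/2$, adds $(0,1)$ with probability $\lambda(1-\lambda)/2$, and otherwise adds nothing. This holds whether or not it is listed, so $f$ is balanced.

The expression inside Eq. (1) lies in $[0,1]$ and strictly decreases in $V$. Thus $f$ strictly decreases in $d$, and Lemma 1 applies.

Let $L=\lambda d+(1-\lambda)m=(1-\lambda-\nu)g$. Each of $U$ and $V$ is a sum of independent Bernoulli variables. Their means are $g/2$ and $L/2$, and their variances are at most their means. Along any sequence in the definition of a limit, $V/(U+1)$ therefore tends in probability to $1-\lambda-\nu$. Since $\mathbb E2^{-U}=(3/4)^g$, the assertion about limits follows.

For the pass mark, put $\theta=1-\lambda-t>0$ and $Z=\theta(U+1)-V$. The factor Φ in Eq. (1) equals $\mathbf 1\{Z>0\}$. Since $X=\theta g-L$,
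$$\mathbb EZ=X/2+\theta,\qquad \operatorname{Var}Z\le\theta^2g+L=O(g+|X|).$$
For $|X|\ge4\theta$, Chebyshev's inequality gives
$$|\Pr(Z>0)-\mathbf 1\{X>0\}|=O\big((g+|X|)/X^2\big).$$
Moreover,
$$\Pr(Z>0)-(3/4)^g\le f\le\Pr(Z>0)+e^{-L/4}.$$
If $X>0$, use the left inequality and $g\ge X/\theta$. If $X<0$, use the right inequality and $L\ge|X|$. In both cases, the error is at most η when $|X|\ge C\sqrt g$ and $C$ is large. □

### 4.3. Proof for Algorithm 2

The numbers in Algorithm 2 satisfy
$$\lambda z+(1-\lambda)x=\lambda y+1-\lambda,$$
so every $E_{\sigma,\xi}$ is balanced. The main task is to prove that their oscillating combination $K$ is positive at every state.

In this subsection, $C$ and the implied constants depend only on λ, and $A$ is sufficiently large. Write
$$Y=2X=(1-2\lambda)c-2\lambda d-m,\qquad s=c+d+m,\qquad D(\sigma)=(1-\lambda\sigma)^w(1-\sigma)^m.$$
Note that $|Y|\le s\le C(g+|Y|)$. We use the function
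$$\rho(v)=\frac1{2\pi}\int_{-1}^1(1-|u|)^2e^{iuv}\,du=\frac{2(v-\sin v)}{\pi v^3}.$$
It is a probability density, and the explicit formula gives
$$\frac{1}{C(1+v^2)}\le\rho(v)\le\frac{C}{1+v^2},\qquad|\rho'(v)|\le C\rho(v).\tag{4}$$
Let $Q$ be its distribution function, and put $\rho_j=\rho(Y/\ell_j)/\ell_j$.

**Lemma 2.** *For $\sigma=\sigma_j$, and for $\sigma=\sigma_{j-1}$ when $j\ge1$,*
$$I_j(\sigma)=D(\sigma)\,\rho_j\Big[1+O\Big(\frac{\sigma s+\sigma^2s^2}{A}\Big)\Big].$$

**Proof.** Near $(\sigma,\xi)=(0,0)$, define the analytic functions
$$h_1=\log\frac{z}{1-\lambda\sigma}-i(1-2\lambda)\xi,\qquad h_2=\log\frac{x}{1-\lambda\sigma}+2i\lambda\xi.$$
Both vanish when $\xi=0$. The function $\log q$ is odd in ξ and has derivative $-2i\lambda$ at zero, so both are $O(|\xi|^3)$ when $\sigma=0$. Consequently, each has the form $\xi^3a(\xi)+\sigma\xi\,b(\sigma,\xi)$ with $a,b$ analytic.

For real ξ we have $|q|=1$. Hence $|z|,|x|\le1-\lambda\sigma$, and $h_1,h_2$ have nonpositive real parts.

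Set $H(u)=c\,h_1(\sigma,u/\ell_j)+d\,h_2(\sigma,u/\ell_j)$, $v=Y/\ell_j$ and $\tau=\sigma s/A$. Then
$$E_{\sigma,u/\ell_j}=D(\sigma)\,e^{iuv}e^{H(u)},\qquad\operatorname{Re}H\le0.$$
On $[-1,1]$, each of $H,H',H''$ is $O\big(s(\ell_j^{-3}+\sigma/\ell_j)\big)=O(\tau)$.

Consider $\gamma(u)=(1-|u|)^2(e^{H(u)}-1)$. It is continuous and vanishes at $\pm1$. Since $|e^H|\le1$ and $|e^H-1|\le|H|$, its derivatives of orders 0, 1 and 2 are $O(\tau+\tau^2)$ on each of $[-1,0]$ and $[0,1]$. Estimating directly for $|v|\le1$, and integrating by parts twice otherwise, we obtain
$$\Big|\int_{-1}^1\gamma(u)e^{iuv}\,du\Big|\le\frac{C(\tau+\tau^2)}{1+v^2}.$$
The lower bound in Eq. (4) completes the proof. □

Put $D_j=D(\sigma_j)$, $D_{-1}=0$ and $\pi_j=D_j-D_{j-1}$. The weights $\pi_j$ are nonnegative and sum to 1. Let $J$ be the least $j\ge0$ with $n_j\ge s$.

**Lemma 3.** *We have $\pi_J\ge1/C$ and, for all $j\ge0$,*
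$$\pi_j+(\sigma_js+\sigma_j^2s^2)D_j+n_J\sigma_jD_j\le C\,2^{-|j-J|}.$$

**Proof.** We always have $\sigma_js\le n_J\sigma_j=2^{J-j}$, which settles the case $j=J$. For $j>J$, use also $\pi_j\le1-D_{j-1}\le\sigma_{j-1}s$. For $j<J$, we have $s>n_J/2$, so
$$\pi_j\le D_j\le e^{-\lambda\sigma_js}\le\exp(-\lambda2^{J-j-1}).$$
These estimates give the upper bound.

Next, $D_J\ge(1-1/n_J)^{n_J}\ge1/4$. If $J=0$, then $\pi_J=D_J$. Otherwise $D_{J-1}\le D_J^2\le e^{-\lambda/2}D_J$, and so $\pi_J\ge(1-e^{-\lambda/2})/4$. □

**Proof of Theorem 3.** (1) *Positivity.* Eq. (4) implies $\rho_j\le C2^{|j-J|/3}\rho_J$. By Lemmas 2 and 3, the series for $K$ converges absolutely, and
$$K=\sum_j\pi_j\rho_j+O(\rho_J/A).$$
Thus $K$ is balanced. It is real because $E_{\sigma,-\xi}=\overline{E_{\sigma,\xi}}$. Since $\sum_j\pi_j\rho_j\ge\rho_J/C$,
$$K=(1+O(1/A))\sum_j\pi_j\rho_j>0\tag{5}$$
at every state.

(2) *A comparison function.* Fix $c$ and $m$, and let
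$$M(d)=\sum_j\pi_j\,Q(Y/\ell_j)\in[0,1].$$
Eq. (4) gives $|Q(Y/\ell_j)-\mathbf 1\{Y>0\}|\le C\ell_j/(1+|Y|)$. By Lemma 3 and $n_J\le A^6+2s$,
$$|M(d)-\mathbf 1\{Y>0\}|\le\frac{C\ell_J}{1+|Y|}\le\frac{CA\,(A^6+g+|Y|)^{1/3}}{1+|Y|}.\tag{6}$$
In particular, $M(d)\to0$ as $d\to\infty$.

(3) *Summation.* Increasing $d$ by one replaces $Y$ by $Y'=Y-2\lambda$, and replaces $\pi_j$ by a new weight $\pi_j'$. Both sets of weights sum to 1, so
$$M(d)-M(d+1)=\sum_j\pi_j\big[Q(Y/\ell_j)-Q(Y'/\ell_j)\big]+\sum_j(\pi_j-\pi_j')\big[Q(Y'/\ell_j)-\mathbf 1\{Y'>0\}\big].$$
By Eqs. (4) and (5), the first sum is $2\lambda K\,(1+O(1/A))$.

Each $D_j$ decreases by $\lambda\sigma_jD_j$, so Lemma 3 gives $|\pi_j-\pi_j'|\le C2^{-|j-J|}/n_J$. Since $n_J\ge A^6$ and $n_J\ge|Y|$, the second sum has absolute value at most
$$\frac{C\ell_J}{n_J(1+|Y|)}=\frac{CA\,n_J^{-2/3}}{1+|Y|}\le\frac{C}{A\,(1+|Y|)^{4/3}}.$$
As $d$ varies, $Y$ runs through an arithmetic progression of step $2\lambda$. These bounds therefore sum to $O(1/A)$.

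Telescoping and using $K>0$, we find that the series in Eq. (2) converges and that, uniformly over all states,
$$2\lambda\sum_{d'\ge d}K(c,d',m)=M(d)+O(1/A).$$

(4) *Conclusion.* For large $A$, it follows that $0<f\le1$ and $|f-M|\le\eta/2$. The function $f$ is balanced, and it strictly decreases in $d$ by Eq. (5). Hence it is λ-IC by Lemma 1.

Fix such an $A$. If $g\ge1$ and $|Y|\ge Bg^{1/3}$, the right side of Eq. (6) is at most $CA^3(B^{-1}+B^{-2/3})$. This is at most $\eta/2$ for large $B$. □

### 4.4. No free lunch criterion

The no free lunch criterion of [1] gives zero reward to a totally wrong list. Our mechanisms do not satisfy it exactly, and this is unavoidable.

Indeed, suppose that a λ-IC mechanism has $f(0,d,m)=0$ for all $d,m\ge1$. Induction on $c$ in Eq. (3) gives $f(c,d,m)=0$ for all $d,m\ge1$. One wrong item and one missed item would then cancel the reward for an arbitrarily good list. A similar propagation of zeros underlies [3].

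For $t>0$, our mechanisms satisfy the criterion approximately. A totally wrong list has $X\le-tg$, so it earns at most η once $g$ is large.

## 5. Comparing incentive mechanisms

### 5.1. Recall and $F$ scores

All points $(\lambda,R)$ have net recall zero. By Theorem 1(a), no λ-IC mechanism has the recall or the $F1$ score as its limit. The reward of [1] has limit $R$, so without the coarse belief assumption it is not incentive-compatible at any threshold in $(0,1)$.

A *test* on an $F$ score behaves differently. For a recall weight $0<a<1$, write $F=c/((1-a)w+ag)$.

**Corollary 1.** *Let $0<\tau<1$. There is a λ-IC mechanism with limit 1 wherever $F>\tau$ and limit 0 wherever $F<\tau$ if and only if $\lambda=(1-a)\tau$. In that case, the optimal window exponent is $1/3$ if $a\tau=1/2$, and $1/2$ otherwise.*

**Proof.** The test is $c-(1-a)\tau w-a\tau g>0$. If $\lambda=(1-a)\tau$, this is the pass mark $t=a\tau<1-\lambda$, and Theorems 1–3 apply.

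Otherwise, use the coordinates $(c/g,w/g)$. The level line of ν through the point $P=R=\tau$ crosses the line $F=\tau$. It therefore contains both passing and failing points, which Theorem 1(a) forbids. □

Thus every $F1$ test has exponent $1/2$. The test $F_2>5/8$, for which $a=4/5$ and $\lambda=1/8$, has exponent $1/3$.

### 5.2. Lottery mechanisms

In an *itemwise lottery*, each item independently emits a signal from a finite set. The law of the signal depends only on whether the item is listed and whether it is correct. Omitted wrong items emit a null signal. An item of confidence λ must have the same overall signal law whether listed or omitted. The reward is the expectation of a function $\Theta\in[0,1]$ of the counts of non-null signals.

Algorithm 1 is an itemwise lottery. So is every balanced multiplicative reward $z^cx^dy^m$ with $z,x,y\in[0,1]$, using one signal that cancels the payment.

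**Theorem 4.** *Let $\lambda<1/2$ and $t=1/2$. There are $\eta_0,\delta>0$, depending only on λ, with the following property. For all large $n$, every mixture of itemwise lotteries has error at least $\eta_0$ at some state with $n\le g\le2n$ and $|X|\ge\delta g^{1/2}$.*

**Proof.** Start with $c_0=\lfloor3n/2\rfloor$ correct listed items. Add $k=\lfloor(1/2-\lambda)n\rfloor$ random items, each listed with probability $1/2$ and correct with probability λ, all independently. The expected margin is $(1/2-\lambda)c_0-\lambda k/2\ge0$. Add a fixed number of wrong listed items so that $0\le\mathbb EX<1$. Then $n\le g\le2n$.

A random item contributes a value in $\{1/2-\lambda,-\lambda\}$ to $X$ if listed, and a value in $\{-1/2,0\}$ if omitted. In particular, $\operatorname{Var}X\le k/4$. The two sets are at distance $\varepsilon=\min(\lambda,1/2-\lambda)>0$.

Fix a lottery and condition on all signals. The contributions remain independent. Each random item is still listed with probability $1/2$, because its signal is independent of whether it is listed. Hence each contribution has conditional variance at least $\varepsilon^2/4$.

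By Chebyshev's inequality, with probability at least $3/4$ the conditional mean of $X$ has absolute value at most $\sqrt k+1$. On this event, for large $n$, the Berry–Esseen theorem gives conditional probability at least some $p_0(\lambda)>0$ to each of $X\ge\sqrt k$ and $X\le-\sqrt k$. Since Θ is determined by the signals,
$$\mathbb E\big[\,|\Theta-\mathbf 1\{X>0\}|\;\mathbf 1\{|X|\ge\sqrt k\}\big]\ge3p_0/4.$$
As $0\le\Theta\le1$, conditioning on the state replaces the first factor by the error of $f$. The resulting inequality is affine in $f$, so it also holds for mixtures. Take $\eta_0=3p_0/4$, and note that $k\ge(1/2-\lambda)g/4$ for large $n$. □

## 6. Related work

The task and its three counts come from Wang and Dang [1]. The most closely related study is that of Shah, Zhou and Peres [2]. They introduced the coarse belief assumption, and they also studied the threshold requirement of Definition 1 for questions with one correct option. Shah and Zhou [3] characterized multiplicative payments by the no free lunch criterion. These studies do not consider how closely a payment can follow a precision–recall test.

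Witkowski et al. [4] made forecasting competitions truthful by running a separate lottery for each independent event. Algorithm 1 adapts their idea, adding ordinary sample splitting to handle the random denominator $g$. Theorems 1 and 2 show that this approach has the optimal order for $t\ne1/2$. Theorems 3 and 4 show that it can be beaten at $t=1/2$.

Hartline et al. [5] used truncated and threshold scoring rules to motivate effort. Monroe et al. [6] used Edgeworth expansions to study approximate truthfulness in competitions. Our objective is different: we keep truthfulness exact and minimize the window.

Lipton et al. [7], and earlier Zhao et al. [8], showed that the best threshold for $F1$ is half the optimal score. The relation $\lambda=\tau/2$ in Corollary 1 is the counterpart of this fact for tests. Up to normalization, the net recall is the net benefit of Vickers and Elkin [9]. Dyrland et al. [10] argued from decision theory for grades that are linear in the confusion matrix.

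Finally, the exponents $1/2$ and $1/3$ are familiar from the spreading of a discontinuity under diffusive and dispersive difference schemes [11]. That analogy motivates our treatment of Eq. (3). Dispersive solutions normally oscillate, whereas our construction must remain monotone at all list sizes. To the best of our knowledge, the window problem and its exceptional pass mark have not been studied before.

## 7. Conclusions and future work

For risk-neutral workers with independent beliefs, a bounded count-based reward with exact threshold λ can grade long lists only by their net recall. A pass mark below the perfect score needs a window of order $g^{1/2}$, except at net recall one half, where order $g^{1/3}$ is necessary and sufficient.

We have determined the orders but not the best constants. The constants in Algorithm 2 are large, and we have not tested the mechanisms with workers. Finding a simpler cube-root mechanism, and describing the transition as $t$ approaches $1/2$, are left for future work.

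## Appendix

### Proof of Theorem 1

By Lemma 1, $f$ is balanced.

**(a)** Let $B_k$ be the number of successes in the first $k$ of a sequence of independent trials with success probability λ. Applying Eq. (3) to $k$ items, one at a time, gives
$$\mathbb Ef(c+B_k,\;d+k-B_k,\;m)=\mathbb Ef(c,\;d,\;m+B_k).\tag{7}$$
Let $(P,R)$ and $(P',R')$ be distinct points with the same net recall. Then $R\ne R'$, and we may assume $R<R'$. Take
$$c=\lfloor nR\rfloor,\quad d=\lfloor nR(1/P-1)\rfloor,\quad m=\lfloor n(1-R')\rfloor,\quad k=\lfloor n(R'-R)/\lambda\rfloor.$$
Let $n\to\infty$. Almost surely, $g/n\to1$ on both sides of Eq. (7). On the right, the precision and recall tend to $(P,R)$. On the left, the recall tends to $R'$ and
$$w/n\to R/P+(R'-R)/\lambda=R'/P',$$
so the precision tends to $P'$. Bounded convergence shows that the two limits are equal.

**(b)** Put $r=1/\kappa\in\{2,3\}$. We test Eq. (3) against a smooth function concentrated near the pass mark. All constants below depend only on $\lambda,t,\eta$.

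First, we choose the test function. Let ζ be a smooth probability density supported in $[1,2]$. Set $S=2/(1-2\eta)$ and
$$\psi_0(v)=\zeta(v)-\zeta(-v),\qquad\psi(v)=\psi_0(v)-S^{-2}\psi_0(v/S).$$
The moments of ψ of orders 0 and 2 vanish by oddness, and its first moment vanishes by scaling. Hence there is a smooth, compactly supported $u$ with $u^{(r)}=\psi$.

The open set
$$\{(\omega,\gamma):1<\gamma<2,\ \ 0<\lambda\omega+t\gamma<\min(\omega,\gamma)\}$$
is nonempty: take ω slightly below $\gamma(1-t)/\lambda$, which exceeds γ. Let $b\ge0$ be a nonzero smooth function with compact support in this set. Put $\ell=2\delta n^\kappa$ and
$$\varphi(X,w,g)=u(X/\ell)\,b(w/n,g/n).$$
Regard φ as a function of $(c,w,g)\in\mathbb Z^3$. Its support has $O(\ell n^2)$ points. For large $n$, these points and their neighbors are all valid states, because $\ell=o(n)$.

Next, multiply Eq. (3) by φ and sum over all states. Shifting the summation indices gives $\sum f\varphi^*=0$, where
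$$\begin{aligned}\varphi^*={}&\lambda\varphi(X+\lambda+t-1,\,w-1,\,g-1)+(1-\lambda)\varphi(X+\lambda,\,w-1,\,g)\\&-\lambda\varphi(X+t,\,w,\,g-1)-(1-\lambda)\varphi(X,w,g).\end{aligned}$$
Ignoring the shifts in $b$ changes $\varphi^*$ by $O(1/n)$. In the Taylor expansion of $u$, the constant terms cancel, and the term of order $k\ge1$ has the factor
$$\mu_k=\lambda(\lambda+t-1)^k+(1-\lambda)\lambda^k-\lambda t^k.$$
Direct calculation gives
$$\mu_1=0,\qquad\mu_2=\lambda(1-\lambda)(1-2t),\qquad\mu_3\big|_{t=1/2}=-\tfrac14\lambda(1-\lambda)(1-2\lambda).$$
Since $t=1/2$ implies $\lambda<1/2$, the first nonzero factor is always $\mu_r$. Thus
$$\varphi^*=\frac{\mu_r}{r!\,\ell^r}\,\psi(X/\ell)\,b(w/n,g/n)+O(\ell^{-r-1}+n^{-1}),$$
with all terms supported on $O(\ell n^2)$ points. As $0\le f\le1$, we obtain
$$\frac1{\ell n^2}\sum f\,\psi(X/\ell)\,b(w/n,g/n)=O(\ell^{-1}+\delta^r).\tag{8}$$

Finally, suppose that the error is at most η at every state with $n\le g\le2n$ and $|X|\ge\delta g^\kappa$. In this range of $g$, the supposition covers all states with $|X|\ge\ell$.

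For fixed $w$ and $g$, the margin runs through a translate of $\mathbb Z$ as $c$ varies. Whenever $b(w/n,g/n)>0$, Riemann sums give
$$\sum_cf\,\psi(X/\ell)\ge\ell\,\big[(1-\eta)-\eta-1/S\big]-O(1)=\tfrac12(1-2\eta)\,\ell-O(1).$$
The left side of Eq. (8) is therefore at least $\frac12(1-2\eta)\int b-o(1)$. This contradicts Eq. (8) when δ is small and $n$ is large. □
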